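# A Causal Mask Adds One Power of the Logit Scale to the Rank of Softmax Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

How far does the geometric rank theory of softmax attention survive a causal mask and a finite context? Sui, Zhang and Tang bound the maximum-row-$\ell_1$ approximation rank of unmasked attention by $O(\beta^{d/2})$, for tokens in the unit ball of $\mathbb R^d$ and logit scale $\beta$. They leave causal masks open. We show that the worst-case rank of causal attention on $N$ tokens at tolerance $\varepsilon$ is

$$\min\Big\{N,\ \frac{\beta^{d/2}\sqrt{\Lambda(\beta+\Lambda)}}{\varepsilon}\Big\},\qquad \Lambda=1+\log\Big(1+\frac{\varepsilon N}{\beta^{(d+1)/2}}\Big),$$

up to factors depending only on $d$. The law holds for all $N$, all $\beta\ge1$ and all $\varepsilon\le1/2$, and the lower bound is an explicit sequence with tied queries and keys. We also determine the unmasked worst case at every context length, for fixed $\varepsilon$ and $d\ge2$. For long polynomial contexts the two laws are $\beta^{(d+1)/2}\sqrt{\log N}$ and $\beta^{(d-1)/2}\sqrt{\log N}$. In that range the exponent $d/2$ can be lowered by exactly one half without a mask, and must be raised by exactly one half with one.

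## 1 Introduction

A decoder normalizes each attention row over a different prefix of the keys. A low-rank approximation of its attention matrix must therefore follow two kinds of change: the query moves, and the set of visible keys grows.

Sui, Zhang and Tang [1] analyze the first kind. Their theorem assumes a common support for all rows, and they list the causal mask as an open problem. Their bound $\beta^{d/2}$ is also independent of the context length, while their matching self-attention example uses $e^{\Omega(\beta)}$ tokens. For polynomially many tokens, their results leave the worst case between $\beta^{(d-1)/2}$ and $\beta^{d/2}$.

We settle both questions. The contributions are:

1. **A sharp causal law.** We determine the worst-case causal rank jointly in logit scale, context length, key bias and tolerance.
2. **A finite-context law without a mask.** The order $\beta^{d/2}$ requires exponentially many tokens in every bias-free construction. Shorter contexts enter through the square root of a logarithm.
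3. **One extremal family.** A single explicit family of tied token sequences attains both laws.
4. **An intrinsic causal profile.** The gauge-invariant bound of [1] has a causal counterpart. Its size exponent is $r/2+1$, and it necessarily depends on the base weights.

## 2 The masked target and its worst case

Following [1], let $r_\varepsilon(A)$ be the least rank of a real matrix $B$ with $\max_i\|A_{i\cdot}-B_{i\cdot}\|_1\le\varepsilon$. For $\mathcal F\subset\mathbb R^N$, the *width* $w_\varepsilon(\mathcal F)$ is the least dimension of a subspace within $\ell_1$ distance $\varepsilon$ of every member. Thus $r_\varepsilon(A)$ is the width of the set of rows.

Write $\operatorname{sm}_t(h)$ for the probability vector proportional to $(e^{h_j}\mathbf 1_{j\le t})_j$. In each family below, $t$ ranges over $1,\dots,N$ in the *causal case* and equals $N$ in the *full case*. We use three elementary facts.

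- Width is subadditive under unions.
- A family of probability vectors has width zero when $\varepsilon\ge1$.
- The restriction of $\operatorname{sm}_t(h)$ to a key set $I$, if nonzero, is its mass on $I$ times a row of the same kind for the sublist $I$. Approximating the sublist rows within $\delta$ therefore contributes an error of at most $\delta$ times that mass.

Let $q_i,k_j$ lie in the Euclidean unit ball of $\mathbb R^d$, let $b_j\in[0,\sigma]$, and put

$$H_{ij}=\beta\langle q_i,k_j\rangle+b_j,\qquad 1\le i,j\le N.$$

Ordinary attention has $\sigma=0$. The causal matrix has rows $\operatorname{sm}_i(H_{i\cdot})$ and the full matrix has rows $\operatorname{sm}_N(H_{i\cdot})$. Let $\mathfrak R^{\rm caus}_\varepsilon$ and $\mathfrak R^{\rm full}_\varepsilon$ be the largest values of $r_\varepsilon$ for given $(N,d,\beta,\sigma)$.

Throughout, $|\cdot|$ is the Euclidean norm and $\operatorname{osc}h=\max h-\min h$. Constants $C,c$ depend only on the dimension, and $C_\varepsilon$ may also depend on $\varepsilon$.

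## 3 Sharp laws for causal and full attention

**Theorem 1 (Causal law).** *Let $d,N\ge1$, $\beta\ge1$, $\sigma\ge0$ and $0<\varepsilon\le1/2$. Put $\Lambda=1+\sigma+\log(1+\varepsilon N/\beta^{(d+1)/2})$. Then*

$$\boxed{\ \mathfrak R^{\rm caus}_\varepsilon\asymp_d\min\Big\{N,\ \beta^{(d-1)/2}\sqrt{\min\{\beta,\Lambda\}}\cdot\frac{\beta+\Lambda}{\varepsilon}\Big\}.\ }$$

**Theorem 2 (Finite-context law).** *Let $d\ge2$, $N\ge1$, $\beta\ge1$, $\sigma\ge0$ and $0<\varepsilon<1$. Put $\Lambda=1+\sigma+\log(1+N/\beta^{(d-1)/2})$. Then*

$$\boxed{\ \mathfrak R^{\rm full}_\varepsilon\asymp_{d,\varepsilon}\min\Big\{N,\ \beta^{(d-1)/2}\sqrt{\min\{\beta,\Lambda\}}\Big\}.\ }$$

*In both theorems the lower bound holds with $q_i=k_i$ for all $i$.*

For $d\ge2$, $\sigma=0$, fixed $\varepsilon$ and large $\beta$, the orders are as follows.

| Context length | Full | Causal |
|---|---|---|
| $\beta^{d+1}\le N\le e^\beta$ | $\beta^{(d-1)/2}\sqrt{\log N}$ | $\beta^{(d+1)/2}\sqrt{\log N}$ |
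| $N\ge e^\beta$ | $\beta^{d/2}$, as in [1] | $\beta^{d/2}\log N$ |

## 4 Attention reduces to scalar heads

Fix $n\ge0$ and keys $(y_j,\zeta_j)\in\mathbb R^n\times\mathbb R$. Define the energies

$$E_z(j)=\zeta_j+|y_j|^2-2\langle z,y_j\rangle .$$

Let $s$ range over a fixed subset of $[1,2]$. Let $\mathcal N(\rho)$ consist of the rows $\operatorname{sm}_t(b-sE_z)$ with $z\in\mathbb Z^n\cap[-\rho,\rho]^n$. For each $z$, these rows form a head with the scalar query $s$.

**Lemma 3 (Slicing).** *Let $\rho\ge1$ and $\|y_j\|_\infty\le\rho$. Let $\mathcal F$ consist of the rows with logits $b_j+s(2\langle v,y_j\rangle-\zeta_j)$, where $\|v\|_\infty\le\rho$. For some $c\in(0,1]$,*

$$w_\varepsilon(\mathcal F)\le\sum_{\ell\ge1}(2\ell+1)^n\,w_{c2^\ell\varepsilon}\big(\mathcal N(3\ell\rho)\big).$$

**Lemma 4 (Bounded logits).** *Let $\kappa\ge1$ and $b\in[0,\sigma]^N$. Let $h$ range over vectors with $\operatorname{osc}h\le\kappa$ in a subspace of dimension at most $r$. For every $\varepsilon>0$, the rows $\operatorname{sm}_t(b+h)$ have width at most*

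$$C_{r,\varepsilon}\,\kappa^{r/2}\quad\text{(full)},\qquad C_r\,\kappa^{r/2}\,\frac{\kappa+\sigma+\log(1+\varepsilon N)}{\varepsilon}\quad\text{(causal)}.$$

The next estimate exploits the limited number of tokens.

**Proposition 5 (Scalar heads with a token budget).** *Let $0<\varepsilon<1$, $1\le\Lambda\le\gamma$, $\|y_j\|_\infty\le\sqrt\gamma$, $|\zeta_j|\le\gamma$ and $b\in[0,\Lambda]^N$.*

1. *In the causal case put $M=\gamma^{n/2+1}$. If $\varepsilon N\le Me^\Lambda$, then $w_\varepsilon(\mathcal N(\sqrt\gamma))\le CM\sqrt\Lambda/\varepsilon$.*
2. *In the full case put $M=\gamma^{n/2}$. If $N\le Me^\Lambda$, then $w_\varepsilon(\mathcal N(\sqrt\gamma))\le C_\varepsilon M\sqrt\Lambda$.*

Appendices A–C prove these three statements.

*Proof of the upper bounds in Theorems 1 and 2.* The bound $N$ is trivial. Write $x=\beta q_i$. For the rows with $\|x\|_\infty\le2\Lambda$, apply Lemma 4 with $r=d$ and $\kappa=C\min\{\beta,\Lambda\}$. The result is within the claimed bounds. In the causal case this uses $\log(1+\varepsilon N)\le\Lambda+C\log\beta$.

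Every other row has $\gamma<\|x\|_\infty\le2\gamma$ for some $\gamma=2^{-m}\beta>\Lambda$ with $m\ge1$. Split these rows into $2d$ classes by the position and sign of a largest coordinate. Within a class, a signed permutation of coordinates gives $x=(x',-s\gamma)$ with $s\in[1,2]$. Write $k_j=(k_j',k_{jd})$ and put

$$n=d-1,\qquad y_j=\sqrt\gamma\,k_j',\qquad \zeta_j=\gamma k_{jd},\qquad v=\frac{x'}{2s\sqrt\gamma}.$$

Then $\langle x,k_j\rangle=s(2\langle v,y_j\rangle-\zeta_j)$, so Lemma 3 applies with $\rho=\sqrt\gamma$.

Only terms with $c2^\ell\varepsilon<1$ contribute. Bound the $\ell$th term by Proposition 5 with parameters $\theta^2\gamma$ and $\theta\Lambda$, where $\theta=3d(\ell+m)$. Its token hypothesis holds because $2^{\ell+m(d+1)/2}e^\Lambda\le e^{\theta\Lambda}$. In the causal case the total is at most

$$C\,\frac{\beta^{(d+1)/2}\sqrt\Lambda}{\varepsilon}\sum_{\ell,m\ge1}(\ell+m)^C\,2^{-\ell-m(d+1)/2},$$

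and the series converges. In the full case $\ell\le\log_2(1/(c\varepsilon))$, so the total is at most

$$C_\varepsilon\,\beta^{(d-1)/2}\sqrt\Lambda\sum_{m\ge1}m^C2^{-m(d-1)/2}.$$

This series converges for $d\ge2$. ∎

## 5 Every factor is necessary

Fix $0<\eta\le1/8$. Choose an integer $J\ge3$ so large that

$$\sum_{\substack{(\tau,w)\in\mathbb Z_{\ge0}\times\mathbb Z^d\\(\tau,w)\ne0}}J^{-\tau-|w|^2}\le\frac\eta2,\qquad \sup_{x\ge1}x^{1+d/2}J^{-x}\le\frac\eta2. \tag{1}$$

Put $C_0=32d^{3/2}\log J$. For an integer $m\ge0$ let

$$L=\max\{1,\lfloor\sqrt\beta/C_0\rfloor\},\qquad K=\min\{L,\,1+\lfloor\sqrt m\rfloor\}.$$

A *block* is an integer triple $\alpha=(t,u,a)$ with $0\le t<L^2+m$, $u\in\{0,\dots,L-1\}^{d-1}$ and $0\le a<K$. Call $t$ its *stage*, and set

$$t_1=\min\{t,L^2-1\},\qquad t_2=t-t_1,\qquad s_a=4-\frac{2a}K,\qquad g_\alpha=4Ka-a^2+t_2\in[0,9m].$$

Its *target* and *probe* tokens are

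$$y_\alpha=\frac1{4d}\Big(\frac uL,\ 2+\frac{t_1-|u|^2-Ka}{L^2}\Big),\qquad x_\alpha=\frac{4d\,s_a\log J}{\beta}\,(2Lu,\ L^2).$$

If $\beta<C_0^2$, replace both tokens by zero.

A *round* of block $\alpha$ consists of copies of $y_\alpha$ followed by one copy of $x_\alpha$ with bias zero. There are two versions:

- The *biased* version has $J$ copies of $y_\alpha$, each with bias $g_\alpha\log J$.
- The *bias-free* version has $J^{1+g_\alpha}$ copies, each with bias zero.

List the blocks in order of stage, with $R$ consecutive rounds for each block. Every token serves as both query and key.

**Proposition 6 (Staged grid).** *All tokens lie in the unit ball, and the following hold in both versions.*

1. *For the query $x_\alpha$, the tokens of stage at most $t$ other than the targets of block $\alpha$ have total weight at most $\eta$ times that of those targets.*
2. *Let $\eta=1/8$, $\varepsilon\le1/2$ and $R=\max\{1,\lfloor1/(3\varepsilon)\rfloor\}$. If a token list begins with the first $n_0$ rounds, its causal matrix has $r_\varepsilon\ge\lfloor n_0/2\rfloor$.*

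There are $L^{d-1}K(L^2+m)R$ rounds, and these four factors are the four factors in Theorem 1.

The direction of a probe selects $u$. Its length selects $a$, because deeper targets have lower logits but more copies. Resolving $K$ depths needs multiplicities $e^{O(K^2)}$, which explains the square root of the logarithm. Each stage outweighs its predecessors, and the mask hides it from their probes. Finally, two consecutive probe rows isolate the round between them, whose mass is of order $1/R$. Appendix D proves the proposition and chooses $m$.

## 6 An intrinsic profile for causal heads

For a doubly centred matrix $T$, the size $\kappa(T)$ of [1] is the least product of the Chebyshev radii of the rows of $X$ and of $Y$, over all factorizations $T=XY^\top$.

**Corollary 7 (Causal profile).** *Let $A$ be the causal matrix of arbitrary finite logits $H$. Let $T$ be doubly centred of rank at most $r$, let $b\in\mathbb R^N$, and suppose*

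$$\tau:=2\tanh\Big(\tfrac14\max_i\operatorname{osc}_{j\le i}(H_{ij}-T_{ij}-b_j)\Big)<\varepsilon<1.$$

*Then*

$$r_\varepsilon(A)\le C_r\,(1+\kappa(T))^{r/2}\ \frac{1+\kappa(T)+\operatorname{osc}b+\log N}{\varepsilon-\tau}.$$

*Proof.* We use two inequalities from [1]: $\|T\|_{\max}\le4\kappa(T)$, and

$$\|\operatorname{softmax}(x+h)-\operatorname{softmax}(x)\|_1\le2\tanh(\operatorname{osc}(h)/4).$$

The second places row $i$ within $\tau$ of $\operatorname{sm}_i(b+T_{i\cdot})$. By the first, Lemma 4 applies to these rows with $\kappa=1+8\kappa(T)$. Use it at tolerance $\varepsilon-\tau$. ∎

At $\tau=0$ this bound is attained up to a constant. Apply Theorem 1 with $d=r$, $\sigma\ge\beta$ and $N\ge(\beta^{r/2}\sigma/\varepsilon)^2$. It gives a matrix with $r_\varepsilon\ge c\beta^{r/2}(\sigma+\log N)/\varepsilon$. Let $T$ be the double centring of its logits and $b$ their column means. Then $\kappa(T)\le\beta$ and $\operatorname{osc}b\le\sigma+2\beta$.

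## 7 Discussion and limitations

The decoder geometry panel of [1] uses common-prefix blocks. In the worst case, and for long contexts, this removes a factor of order $\beta+\log N$ from the rank. Both laws also hold with rotary position embeddings, since position-dependent rotations preserve the set of admissible token lists.

The constants depend on $d$ and are not tracked, so the results give no numerical certificate for a learned head. Theorem 2 fixes $\varepsilon$. We do not claim that the residual dependence in Corollary 7 is sharp. Causal attention restricted to unit-norm tokens, and other masks, may obey different laws.

Matrix rank also differs from recurrent memory. Prefix averaging has unbounded approximation rank, although one running sum computes it.

## 8 Related work

The closest work is [1], which introduces the target, the intrinsic profile, and the spherical and full-ball laws. Our lower bound builds on its discrete Gaussian grids, its use of repeated tokens as base weights, and its decoded inverse witnesses. The new steps are to spend multiplicity in the radial direction alone, to advance the grid in stages, and to difference consecutive rows.

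For causal attention, Li and Yao [2] study a diagonal score model with bounded bulk scores. They show that $O(\varepsilon^{-2}\log N)$ bulk singular values exceed $\varepsilon$. For a single fixed query, the causal matrix is a weighted Hardy operator, and the rate $1/\varepsilon$ for such operators is classical [3]. He and Yu [4] study the streaming memory of attention, which is a different resource.

The Gaussian identity behind Lemma 3 is that of positive random features [5]. We sample it on a lattice and cancel the periodic error exactly. Logarithmic score windows appear in the attention algorithms of Gupta et al. [6]. Huang and Chen [7] also group queries by largest coordinate and dyadic norm.

A square root of the log-size of the state space appears in the cooling schedules of Štefankovič, Vempala and Vigoda [8], which are a scalar precursor of Theorem 2. Appendix B adapts the volume-packing idea of economic cap coverings [9, 10] to a growing set of keys.

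## 9 Conclusion

We determined the worst-case output-preserving rank of causal attention up to dimensional constants, and the unmasked worst case at every context length. For long polynomial contexts the size exponents are $(d+1)/2$ and $(d-1)/2$. One family of tied token sequences shows that neither can be improved.

## Appendix roadmap

| Appendix | Content | Used for |
|---|---|---|
| A | lattice slicing and prefix sums | Lemmas 3 and 4 |
| B | clustering of keys shared by many scalar heads | Appendix C |
| C | allocation of the token budget | Proposition 5 |
| D | verification of the staged grid | both lower bounds |

## A Slicing and bounded logits in full

### A.1 Proof of Lemma 3

Poisson summation gives

$$\sum_{z\in\mathbb Z}e^{-s(z-\xi)^2}=\sqrt{\pi/s}\,\Big(1+\sum_{\omega\ne0}e^{-\pi^2\omega^2/s}e^{2\pi i\omega\xi}\Big).$$

The norm $\sum_\omega8^{|\omega|}|\hat f(\omega)|$ on periodic functions is submultiplicative, and $\sum_{\omega\ne0}8^{|\omega|}e^{-\pi^2\omega^2/2}<1/2$. By a Neumann series, the reciprocal of the displayed function has norm at most $2$. Taking products over coordinates gives real coefficients $g_\omega$, depending on $s$, such that

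$$1=\sum_{z,\omega\in\mathbb Z^n}g_\omega\,e^{-s|z-\xi|^2}\cos2\pi\langle\omega,\xi\rangle,\qquad\sum_\omega8^{\|\omega\|_\infty}|g_\omega|\le2^n. \tag{2}$$

Let $P\in\mathcal F$ have parameters $(v,s,t)$, and let $P_z=\operatorname{sm}_t(b-sE_z)$. Expanding the square shows that

$$P(j)\,e^{-s|z-v-y_j|^2}=\alpha_zP_z(j),\qquad\alpha_z:=\sum_jP(j)\,e^{-s|z-v-y_j|^2}.$$

Since $\|v+y_j\|_\infty\le2\rho$, Gaussian decay gives $\sum_z\alpha_z\le C$ and $\sum_{\|z\|_\infty>3\ell\rho}\alpha_z\le C8^{-\ell}$. Taking $\xi=v+y_j$ in (2) yields the exact expansion

$$P(j)=\sum_{z,\omega}\alpha_z\,g_\omega\,P_z(j)\cos2\pi\langle\omega,v+y_j\rangle .$$

Define the *order* of $(z,\omega)$ as the least $\ell\ge1$ with $\|z\|_\infty\le3\ell\rho$ and $\|\omega\|_\infty\le\ell$. The terms of order $\ell$ satisfy $\sum\alpha_z|g_\omega|\le C8^{-\ell}$.

In those terms, replace $P_z$ by an approximant from an optimal subspace for $\mathcal N(3\ell\rho)$ at tolerance $c2^\ell\varepsilon$. As functions of $j$, the cosines lie in a space of dimension at most $(2\ell+1)^n$ that does not depend on $v$. So all the products lie in a space of the claimed total dimension. The error is at most $\sum_\ell C8^{-\ell}c2^\ell\varepsilon$, which is at most $\varepsilon$ for small $c$. ∎

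### A.2 Proof of Lemma 4

First consider the prefixes of one logit vector with oscillation at most $D$. Scale its weights into $[1,e^D]$ and let $S_t$ be their partial sums. For $\delta<1$, keep all rows with $t\le1/\delta$. The other rows have $S_t\in[1/\delta,Ne^D]$. Among them, keep the first row for each value of $\lfloor\delta^{-1}\log S_t\rfloor$.

If $t_0$ is the kept index for $t$, then row $t$ differs from $S_{t_0}/S_t$ times row $t_0$ by $1-S_{t_0}/S_t\le\delta$. The prefixes therefore have width at most

$$\delta^{-1}\big(3+D+\log(1+\delta N)\big). \tag{3}$$

Now replace each $h$ by $h-h_1\mathbf 1$. This linear map leaves the rows unchanged and gives $\|h\|_\infty\le\kappa$. By Auerbach's lemma, the resulting subspace has a basis $(f_a)$ with $\|f_a\|_\infty=1$ in which every coefficient of $h$ has modulus at most $\|h\|_\infty$. With $y_j=\sqrt\kappa\,(f_a(j))_a$, we get $h_j=2\langle v,y_j\rangle$ for some $\|v\|_\infty\le\sqrt\kappa$.

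Apply Lemma 3 with $s=1$, $\zeta=0$ and $\rho=\sqrt\kappa$. The family $\mathcal N(3\ell\rho)$ comes from at most $(7\ell)^r\kappa^{r/2}$ logit vectors, each with oscillation at most $\sigma+C\ell\kappa$. In the full case, this count bounds the width, and only terms with $c2^\ell\varepsilon<1$ contribute. In the causal case, multiply the count by (3) with $\delta=c2^\ell\varepsilon$. The factor $2^{-\ell}$ makes the sum over $\ell$ converge, giving the stated bound. ∎

## B Keys shared by many scalar heads form few clusters

Use the notation of Proposition 5. Put $\mathcal Z=\mathbb Z^n\cap[-\sqrt\gamma,\sqrt\gamma]^n$ and $p=n+4$. Let $i\preceq j$ mean $i\le j$ in the causal case, and let it always hold in the full case. The *gap* of key $j$ at $z$ is

$$G_z(j)=E_z(j)-\min_{i\preceq j}E_z(i)\ge0 .$$

One key can have a small gap at many $z$, so the token budget cannot simply be divided among the scalar heads. The next lemma isolates such keys.

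**Lemma 8 (Clustering).** *There are disjoint key sets $I$, called clusters, each with a level $\lambda\in\{2\Lambda,4\Lambda,8\Lambda,\dots\}$ and a set $\mathcal Z_I\subset\mathcal Z$, such that:*

*(a) At most $CM\lambda^{-p}$ clusters have level $\lambda$.*

*(b) If $z\in\mathcal Z_I$, then $\operatorname{osc}_{j\in I}E_z(j)\le C\lambda^2$.*

*(c) Call $j$ free at $z$ unless $j\in I$ and $z\in\mathcal Z_I$ for some cluster $I$. Then every key $j$ satisfies*

$$\sum_{z\in\mathcal Z:\ j\text{ free at }z}e^{-G_z(j)/4}\le C\Lambda^p.$$

We use the degree-one Brudnyi–Ganzburg inequality [11]. If $W\subset\mathbb R^n$ is a convex body, $V\subset W$ has positive volume, and $f$ is affine, then

$$\sup_W|f|\le4n\,\frac{\operatorname{vol}W}{\operatorname{vol}V}\,\sup_V|f|. \tag{4}$$

*Proof.* For $n=0$, take no clusters. Otherwise put $Q=[-3\sqrt\gamma,3\sqrt\gamma]^n$ and $F_w(j)=\zeta_j+2|y_j|^2-2\langle w,y_j\rangle$. Define the convex sets

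$$V_j(\mu)=\{w\in Q:\ F_w(j)\le F_w(i)+\mu\ \text{ for all }i\preceq j\}.$$

For $w=z+y_j+\xi$, expanding squares gives

$$F_w(i)-F_w(j)=E_z(i)-E_z(j)+|y_i-y_j-\xi|^2-|\xi|^2. \tag{5}$$

Hence, for $z\in\mathcal Z$, the ball of radius $1/2$ about $z+y_j$ satisfies

$$B(z+y_j,\tfrac12)\subset V_j\big(G_z(j)+1\big). \tag{6}$$

*Levels.* Let $\lambda_j$ be the largest $\lambda\in\{2\Lambda,4\Lambda,\dots\}$ with $\operatorname{vol}V_j(\lambda)\ge\lambda^p$. If there is none, put $\lambda_j=\Lambda$ and leave $j$ unclustered. For $\mu\ge\lambda_j$, the interval $(\mu,2\mu]$ contains a level exceeding $\lambda_j$. Therefore

$$\operatorname{vol}V_j(\mu)\le(2\mu)^p\qquad(\mu\ge\lambda_j). \tag{7}$$

*Clusters.* Fix a level $\lambda$. For each $j$ with $\lambda_j=\lambda$, let $V_j=V_j(\lambda)$, let $o_j$ be its centroid, and put

$$U_j=\big\{(w,\phi)\in\mathbb R^{n+1}:\ w\in\tfrac12(o_j+V_j),\ |\phi-F_w(j)|\le\lambda\big\}.$$

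Scan these keys in order. If $U_j$ meets $U_i$ for an earlier leader $i$, add $j$ to the cluster of one such leader. Otherwise make $j$ the leader of a new cluster. Finally set

$$\mathcal Z_I=\{z\in\mathcal Z:\ G_z(j)\le\lambda-1\text{ for some }j\in I\}.$$

*Proof of (a).* The leaders have disjoint sets $U_i$, each of volume at least $2^{1-n}\lambda^{p+1}$. In the causal case these lie in $Q\times[-C\gamma-\lambda,\,C\gamma+\lambda]$. In the full case they lie in $\{w\in Q,\ |\phi-\min_iF_w(i)|\le2\lambda\}$. In either case the containing set has volume at most $CM\lambda$.

*Proof of (b).* Let $j$ have leader $i$, so that $i\preceq j$. The function $f(w)=F_w(i)-F_w(j)$ is affine, and $f+\lambda\ge0$ on $V_j$. Since $U_i$ meets $U_j$, we have $f\le2\lambda$ at the midpoint of $o_j$ and some point of $V_j$. Thus $f(o_j)+\lambda\le6\lambda$.

This value is the mean of $f+\lambda$ over $V_j$. By Markov's inequality, $|f|\le11\lambda$ on at least half of $V_j$. By (4), $|f|\le88n\lambda$ on all of $V_j$. Every $i'\preceq i$ also satisfies $i'\preceq j$, so

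$$V_j\subset W:=V_i\big((88n+1)\lambda\big).$$

By (7), $\operatorname{vol}W\le C\lambda^p\le C\operatorname{vol}V_j$. A second use of (4) gives $|f|\le C\lambda$ on $W$. The set $W$ depends only on the leader, so

$$|F_w(j')-F_w(j)|\le C\lambda\qquad(w\in W,\ \ j,j'\in I).$$

Now let $z\in\mathcal Z_I$, with witness $j$. By (6), $W$ contains $B(z+y_j,\frac12)$. The affine function $F_w(j')-F_w(j)$ has gradient $2(y_j-y_{j'})$, so $|y_j-y_{j'}|\le C\lambda$. Equation (5) with $\xi=0$ then gives $|E_z(j')-E_z(j)|\le C\lambda^2$ for every $j'\in I$.

*Proof of (c).* Let $\mu\ge\Lambda$, and consider the points $z$ at which $j$ is free and $G_z(j)\le\mu$. If there is one, then $\mu+1\ge\lambda_j$: this is trivial for unclustered keys, and otherwise follows from the definition of $\mathcal Z_I$. The balls in (6) have disjoint interiors, so (7) bounds the number of such points by $C\mu^p$. The sum in (c) is therefore at most $\sum_{\ell\ge1}C(\ell\Lambda)^pe^{-(\ell-1)\Lambda/4}\le C\Lambda^p$. ∎

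## C Allocating the token budget

We prove Proposition 5. It suffices to obtain error $C\varepsilon$, because its hypotheses persist when $\varepsilon$ decreases.

### C.1 The causal case

*Marked keys.* For each $z\in\mathcal Z$ and each value of $\lfloor E_z(j)\rfloor$, mark the first $\lceil1/\varepsilon\rceil$ keys with that value, or all of them if there are fewer. Since $|E_z|\le C\gamma$, at most $CM/\varepsilon$ keys are marked. Put their coordinate vectors into the approximating space. Apply Lemma 8 to the list of unmarked keys, with gaps computed in that list.

A row $P=\operatorname{sm}_t(b-sE_z)$ now splits into its marked coordinates, its restrictions to clusters with $z\in\mathcal Z_I$, and its restriction to the keys free at $z$.

Suppose some unmarked key is visible, and let $E_*$ be the least energy $E_z(i)$ of an unmarked key $i\le t$. That key is preceded by at least $1/\varepsilon$ keys of energy below $E_*+1$. The normalizing sum is thus at least $\varepsilon^{-1}e^{-s(E_*+1)}$. For unmarked $j\le t$ we obtain

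$$P(j)\le\varepsilon\,e^{\Lambda+2}\,e^{-(E_z(j)-E_*)},\qquad E_z(j)-E_*\ge G_z(j). \tag{8}$$

*Clusters.* The vectors $sE_z$ span at most $n+1$ dimensions. By Lemma 8(b) and Lemma 4, a cluster $I$ of level $\lambda$ costs dimension at most

$$C\lambda^{n+1}\big(\lambda^2+\log(1+\varepsilon|I|)\big)/\varepsilon$$

at tolerance $\varepsilon$. There are at most $D=CM\lambda^{-p}$ such clusters, and $\sum_I\varepsilon|I|\le Me^\Lambda$. Jensen's inequality and the monotonicity of $x\log(1+X/x)$ in $x$ give

$$\sum_I\log(1+\varepsilon|I|)\le D\log(1+Me^\Lambda/D)\le CD\lambda .$$

Level $\lambda$ therefore costs at most $CM/(\lambda\varepsilon)$, and all levels together cost at most $CM/\varepsilon$.

*Free keys.* For an integer $|a|\le C\gamma/\Lambda$, let the *band* $(z,a)$ consist of the keys free at $z$ with $a\Lambda\le E_z(j)<(a+1)\Lambda$. There are $\Theta(M/\Lambda)$ bands, counting empty ones. For each band put

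$$\nu=\varepsilon\sum_{j\in\text{band}}e^{-G_z(j)/4},\qquad g=2\big(\Lambda+4+\log(1+\nu)\big).$$

Lemma 8(c) gives $\sum\nu\le C\Lambda^pMe^\Lambda$. By Jensen's inequality,

$$\sum_{\text{bands}}g\le CM. \tag{9}$$

Divide each band into *layers* $\ell=0,1,\dots$ according to $\ell g\le G_z(j)<(\ell+1)g$. Layer $\ell$ has at most $\varepsilon^{-1}\nu e^{(\ell+1)g/4}$ keys. Approximate its rows at tolerance $\varepsilon e^\ell$, using Lemma 4 with $r=1$, $\kappa=2\Lambda$ and $\sigma=\Lambda$. This costs at most $C\sqrt\Lambda\,(\ell+1)\,g\,e^{-\ell}/\varepsilon$. Summing over $\ell$ and using (9) gives the total $CM\sqrt\Lambda/\varepsilon$.

*Error.* In a given row, the clusters and zeroth layers have total mass at most one, so they contribute error at most $\varepsilon$. Write $x_+=\max\{x,0\}$. A visible key in layer $\ell\ge1$ of band $(z,a)$ satisfies

$$E_z(j)-E_*\ge\tfrac14G_z(j)+\tfrac12\ell g+\tfrac14(a\Lambda-E_*)_+ .$$

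By (8), the mass of this layer is at most

$$e^{\Lambda+2}\,\nu\,e^{-\ell g/2}\,e^{-(a\Lambda-E_*)_+/4}\le e^{-2\ell}\,e^{-(a\Lambda-E_*)_+/4}.$$

The mass vanishes unless $(a+1)\Lambda>E_*$, so its sum over $a$ is at most $Ce^{-2\ell}$. These layers contribute error at most $\sum_{\ell\ge1}Ce^{-2\ell}\varepsilon e^\ell\le C\varepsilon$. ∎

### C.2 The full case

Apply Lemma 8 to all keys. By Lemma 4, the clusters cost at most $C_\varepsilon M\sum_\lambda\lambda^{n+1-p}\le C_\varepsilon M$. For $z\in\mathcal Z$ put

$$\nu_z=\sum_{j\text{ free at }z}e^{-G_z(j)/4},\qquad g_z=2\big(\Lambda+\log(1+\nu_z/\varepsilon)\big).$$

Every row at $z$ has $P(j)\le e^{\Lambda-G_z(j)}$. The free keys with gap above $g_z$ therefore have mass at most $e^\Lambda\nu_ze^{-g_z/2}\le\varepsilon$, and we discard them.

On the other free keys, $sE_z$ has oscillation at most $2g_z$. Lemma 4 with $r=1$ bounds their cost by $C_\varepsilon\sqrt{g_z}$. Since $|\mathcal Z|\asymp M$ and $\sum_z\nu_z\le C\Lambda^pMe^\Lambda$, Jensen's inequality gives $\sum_z\sqrt{g_z}\le C_\varepsilon M\sqrt\Lambda$. The total error is at most $2\varepsilon$. ∎

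## D Full proof of sharpness

### D.1 Concentration of the probe rows

First let $\beta\ge C_0^2$. Since $|u|^2+Ka\le dL^2$, we have $|y_\alpha|\le(\sqrt d+\max\{3,d\})/(4d)\le1$. Also $|x_\alpha|\le C_0L^2/\beta\le1$.

Under the query $x_\alpha$, the targets in one round of block $\alpha'$ have total weight $W_{\alpha\alpha'}$, where

$$\log_JW_{\alpha\alpha'}=1+g_{\alpha'}+s_a\big(2\langle u,u'\rangle-|u'|^2+2L^2+t_1'-Ka'\big).$$

Using $4Ka'-a'^2-s_aKa'=a^2-(a-a')^2$, we find

$$\log_J\frac{W_{\alpha\alpha'}}{W_{\alpha\alpha}}=-s_a\big(|u-u'|^2+t_1-t_1'\big)-(a-a')^2-(t_2-t_2'). \tag{10}$$

For $t'\le t$, this is at most $-(t-t')-|u-u'|^2-(a-a')^2$, because $s_a\ge2$. By (1), the targets of the other blocks of stage at most $t$ weigh at most $\frac\eta2RW_{\alpha\alpha}$.

Those stages contain at most $R(L^2+t_2)L^d$ probes. Each has logit at most $C_0^2L^4/\beta\le L^2$, whereas $W_{\alpha\alpha}\ge J^{2L^2+t_2}$. Relative to $RW_{\alpha\alpha}$, their weight is at most $(L^2+t_2)L^dJ^{-L^2-t_2}$. This is at most $\eta/2$ by (1).

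If $\beta<C_0^2$, then $L=K=1$, all tokens vanish, and $W_{\alpha\alpha'}=J^{1+t'}$. Equation (10) still holds, and the relative probe weight is at most $(1+t)J^{-1-t}\le\eta/2$. This proves Proposition 6(1).

### D.2 Rank witnesses

Suppose that nonnegative vectors $v_1,\dots,v_D$ lie within $\ell_1$ distance $\delta$ of a subspace. Suppose also that there are disjoint index sets $I_1,\dots,I_D$ with

$$\sum_{j\in I_a}v_a(j)-\sum_{j\notin I_a}v_a(j)>\delta\qquad(1\le a\le D). \tag{11}$$

Summing the approximant of each $v_a$ over each $I_{a'}$ gives a strictly diagonally dominant $D\times D$ matrix. The subspace therefore has dimension at least $D$.

If $1/6<\varepsilon\le1/2$, then $R=1$. Pair each probe row with the targets of its block. The left side of (11) is at least $(1-\eta)/(1+\eta)=7/9>\varepsilon$, so every round gives a witness.

If $\varepsilon\le1/6$, then $R\ge2$. Let $i<i'$ be the positions of consecutive probes in one block, with normalizing sums $S_i\le S_{i'}$. They have the same query, so

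$$v=A_{i'\cdot}-\frac{S_i}{S_{i'}}A_{i\cdot}$$

is nonnegative and supported on the round ending at $i'$. By Proposition 6(1), its mass is at least $1/((1+\eta)R)\ge8\varepsilon/3$. It lies within $2\varepsilon$ of the row space of every $\varepsilon$-approximant of $A$.

Thus every round except the first of its block gives a witness for (11) with $\delta=2\varepsilon$. The first $n_0$ rounds contain $n_0-\lceil n_0/R\rceil\ge\lfloor n_0/2\rfloor$ of these. This proves Proposition 6(2). ∎

### D.3 The lower bound in Theorem 1

Take $\eta=1/8$ and put $h=\log(1+\varepsilon N/\beta^{(d+1)/2})$, so that $\Lambda=1+\sigma+h$. The number of rounds is

$$RL^{d-1}K(L^2+m)\asymp_d\ \varepsilon^{-1}\beta^{(d-1)/2}\sqrt{\min\{\beta,1+m\}}\,(\beta+m). \tag{12}$$

Let $h_0$ be a sufficiently large constant.

If $h\ge\max\{h_0,\sigma\}$, use the bias-free version with $m=\lfloor h/(18\log J)\rfloor$. Then $1+m\asymp\Lambda$ and $J^{g_\alpha}\le e^{h/2}$. The length of the sequence is at most

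$$C\varepsilon^{-1}\beta^{(d+1)/2}(1+h)^{3/2}e^{h/2}\le\varepsilon^{-1}\beta^{(d+1)/2}(e^h-1)=N.$$

Append zero tokens to reach length $N$. Proposition 6(2) and (12) give the claim.

Otherwise, use the biased version with $m=\lfloor\sigma/(9\log J)\rfloor$. All biases lie in $[0,\sigma]$, and again $1+m\asymp\Lambda$. Every round has length $J+1$. Truncate or pad the sequence to length $N$. Then either all rounds survive or $\lfloor N/(J+1)\rfloor$ of them do. Proposition 6(2), together with $r_\varepsilon\ge1$, gives the claim. ∎

### D.4 The lower bound in Theorem 2

Here constants may depend on $\varepsilon$. Take $\eta=\min\{1/8,(1-\varepsilon)/4\}$ and $R=1$, and keep only stage zero. There are $L^{d-1}K\asymp\beta^{(d-1)/2}\sqrt{\min\{\beta,1+m\}}$ rounds.

Put $h=\log(1+N/\beta^{(d-1)/2})$, and choose the version and $m$ as in D.3. In the bias-free case, the length is at most $C_\varepsilon\beta^{(d-1)/2}\sqrt{1+h}\,e^{h/2}\le N$. In the biased case, keep as many complete rounds as fit. If none fits, then $N\le J$ and $r_\varepsilon\ge1$ suffices.

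Repeat the retained list cyclically to reach length $N$. This changes relative weights by a factor of at most two. By Proposition 6(1), each probe row, paired with all copies of its targets, satisfies (11) with left side at least

$$\frac{1-2\eta}{1+2\eta}>1-4\eta\ge\varepsilon .$$

So $r_\varepsilon$ is at least the number of retained rounds. ∎
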